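# Trading Factorizations for Solves in Symmetric Cone Programming: A Wide Neighborhood Infeasible-Interior-Point Method and a Deterministic Oracle Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far an interior-point method can reduce its number of factorizations by solving several Newton systems with each of them. For every symmetric cone of rank $r$ and every $q\in[1,r]$, we give a wide neighborhood method that uses $\mathcal O(\sqrt{r/q}\log\varepsilon^{-1})$ factorizations and $\mathcal O(\sqrt{qr}\log\varepsilon^{-1})$ solves. It starts from a centered point, which may be infeasible if it satisfies the usual size assumption. For semidefinite programming and $q\le r/\log^2\varepsilon^{-1}$, we prove that this trade-off is optimal up to constant factors among deterministic methods that store a bounded number of factorizations and access the constraint operator only through Newton systems and matrix–vector products. The lower bound allows arbitrary positive definite scalings, right-hand sides, neighborhoods and step sizes.

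**Keywords** Jordan algebra · Symmetric cone programming · Wide neighborhood · Infeasible-interior-point method · Oracle complexity

## 1 Introduction

Interior-point methods (IPMs), initiated by Karmarkar [1], were carried over to symmetric cone programming (SCP) by Nesterov and Todd [2], Faybusovich [3], and Schmieta and Alizadeh [4]. On a cone of rank $r$, short-step methods need $\mathcal O(\sqrt r\log\varepsilon^{-1})$ iterations. Ai and Zhang [5] attained this bound in a wide neighborhood, for monotone complementarity problems, by changing the right-hand side of the Newton system.

For infeasible-interior-point methods (IIPMs) over symmetric cones, Rangarajan [6] proved the bound $\mathcal O(r^2\log\varepsilon^{-1})$ with the Nesterov–Todd (NT) direction. Liu, Yang and Liu [7] adapted the idea of [5] and obtained $\mathcal O(r^{1.5}\log\varepsilon^{-1})$, and $\mathcal O(\sqrt r\log\varepsilon^{-1})$ from feasible starting points. An arc search gives the exponent $5/4$ [8], full NT steps give the exponent $1$ [9], and a self-dual embedding [10] restores the feasible bound.

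These papers count iterations because each iteration requires a factorization. A further solve with the same factorization is much cheaper. Practical methods exploit this through correctors [11, 12], quasi-Newton updates [13] and operator splitting [14]. For linear programming, Jiang, Kyng and Zöcklein [15] recently used only logarithmically many matrix inversions, each followed by a long first-order computation. Thus [7] leads to a general question. *If the neighborhood, the scaling and the right-hand sides may be chosen freely, how many factorizations are needed for a given number of solves?*

Write $\ell:=\log\varepsilon^{-1}$, and let $F$ and $B$ count factorizations and solves. We prove two results.

- **Upper bound (Theorem 5.1).** For every symmetric cone and $q\in[1,r]$, a wide neighborhood IIPM has $F=\mathcal O(\sqrt{r/q}\,\ell)$ and $B=\mathcal O(\sqrt{qr}\,\ell)$. It stores one factorization at a time. The starting point is centered, and is either feasible or large enough in the sense of [7].
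- **Lower bound (Theorem 6.1).** For semidefinite programs of large order $r$ and $\varepsilon\le1/100$, every deterministic method in the oracle model of Sect. 3 that stores at most $M$ factorizations has
$$B=\Omega\Bigl(\min\Bigl\{r,\ \frac{r\ell^2}{F+M\ell}\Bigr\}\Bigr).$$

Hence, for bounded $M$ and $q\le r/\ell^2$, using $q$ solves per factorization reduces the worst-case number of factorizations by a factor of order $\sqrt q$, and no method in the model does better. Along this optimal curve, $FB$ has order $r\ell^2$.

The lower bounds for IPMs in [16–18] restrict the search directions or confine the trajectory to a neighborhood of the central path. Ours restricts only the access to the data. It uses a resisting oracle in the sense of Nemirovski and Yudin [19]; see [20] for such bounds when only matrix–vector products are allowed. Randomized methods, and methods that work with the entries of the constraint matrix, such as [15, 21, 22], are outside the model.

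Our inner iteration solves the Jordan algebraic form of the smoothed fixed-point equation used in [15]. We apply Halpern's iteration [23] to it, with the analysis of [24, 25]. The wide neighborhood lets us stop at a constant residual, and a telescoping identity pays for infeasibility. The lower bound uses Milman's proof of Dvoretzky's theorem [26] and a constrained walk in the spirit of discrepancy theory [27].

Section 2 collects facts on Jordan algebras, and Sect. 3 states the problem and the model. Section 4 analyzes one step, and Sect. 5 gives the algorithm and its complexity. Section 6 proves the lower bound, and Sect. 7 concludes.

## 2 Euclidean Jordan Algebra and Symmetric Cones

Let $\mathcal J$ be a Euclidean Jordan algebra of dimension $n$ and rank $r$, with identity $e$, cone of squares $\mathcal K$, inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and norm $\|\cdot\|_F$. We write $x\succeq y$ for $x-y\in\mathcal K$. Every $x$ has a spectral decomposition $x=\sum_i\lambda_ic_i$, and $f(x):=\sum_if(\lambda_i)c_i$. The operators $L_x$ and $Q_x$ are the multiplication and the quadratic representation. The following facts are standard [4, 28].

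**Proposition 2.1** *Let $x,s,p\in\operatorname{int}\mathcal K$ and $z\in\mathcal J$.*

(i) *$Q_p$ is a self-adjoint automorphism of $\mathcal K$. Moreover, $(Q_px)^{-1}=Q_{p^{-1}}x^{-1}$, $\det(Q_pz)=\det(p)^2\det(z)$ and $\|Q_pz\|_F\le\lambda_{\max}(p)^2\|z\|_F$.*

(ii) *The spectrum of $Q_{x^{1/2}}s$ does not change if $(x,s)$ is replaced by $(Q_px,Q_{p^{-1}}s)$.*

(iii) *There is a unique $w\in\operatorname{int}\mathcal K$, the NT scaling point, with $Q_ws=x$.*

(iv) *$\log\det$ is concave on $\operatorname{int}\mathcal K$, and $x\succeq s$ implies $s^{-1}\succeq x^{-1}$.*

**Lemma 2.1** *If $f:\mathbb R\to\mathbb R$ is $1$-Lipschitz, then $\|f(a)-f(a')\|_F\le\|a-a'\|_F$.*

*Proof* Let $a=\sum_i\lambda_ic_i$ and $a'=\sum_j\lambda'_jc'_j$. The matrix $(\langle c_i,c'_j\rangle)$ is doubly stochastic, so
$$\|f(a)-f(a')\|_F^2=\sum_{i,j}\bigl(f(\lambda_i)-f(\lambda_j')\bigr)^2\langle c_i,c_j'\rangle .$$
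Compare this with the same formula for the identity function. □

## 3 Problem Background

We consider the pair
$$\text{(P)}\quad\min\langle c,x\rangle,\ \ Ax=b,\ x\in\mathcal K,\qquad\quad\text{(D)}\quad\max\langle b,y\rangle,\ \ A^*y+s=c,\ s\in\mathcal K,$$
where $A:\mathcal J\to\mathbb R^m$ is surjective.

A *scaling* is a linear operator $H$ on $\mathcal J$, not necessarily self-adjoint, with $\langle z,Hz\rangle>0$ for $z\ne0$. Its Newton system is
$$A\Delta x=r_p,\qquad A^*\Delta y+\Delta s=r_d,\qquad\Delta x+H\Delta s=r_c.\tag{1}$$
This system has a unique solution, which is obtained from a factorization of $AHA^*$. The NT direction has $H=Q_w$. In the notation of [7], the commutative class has $H=Q_{p^{-1}}L_{\tilde s}^{-1}L_{\tilde x}Q_{p^{-1}}$.

**Definition 3.1** A *Newton-oracle method* is a deterministic algorithm that is given $\mathcal J,m,b,c,\varepsilon$ and accesses $A$ only through two operations.

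- A *factorization* selects a scaling $H$ and stores it. Stored scalings may be discarded.
- A *solve* selects a stored $H$ and any $(r_p,r_d,r_c)$, and returns the exact solution of (1). A product $Az$ or $A^*y$ is also allowed, and counts as a solve.

Every choice may depend on all earlier answers. All other computation is free.

For the upper bound, we start from $(x^0,y^0,s^0)$ with $x^0,s^0\in\operatorname{int}\mathcal K$ and $s^0=\mu_0(x^0)^{-1}$. We assume that there is a feasible $(x^*,y^*,s^*)$ with
$$\langle x^*,s^*\rangle=0,\qquad\langle x^0,s^*\rangle+\langle x^*,s^0\rangle\le\omega\langle x^0,s^0\rangle,\tag{2}$$
where $\omega$ is a constant that need not be known. For a feasible starting point, (2) holds with $\omega=1$. Given a complementary optimal pair, it also holds for the starting point of [7], namely $x^0=s^0=\rho e$ with $\rho\ge2\max\{\lambda_{\max}(x^*),\lambda_{\max}(s^*)\}/\omega$.

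## 4 Wide Neighborhood and Search Direction

For a target parameter $\mu>0$, we use the one-sided neighborhood
$$\mathcal N(\mu):=\{(x,s)\in\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K:\ \lambda_{\min}(Q_{x^{1/2}}s)\ge\mu/4\}.$$
Its defining inequality is equivalent to $s\succeq\frac\mu4x^{-1}$. Let $\psi(t):=t-1-\log t$. In the analysis we also use
$$\Psi(x,s,\mu):=\sum_{i=1}^r\psi\Bigl(\frac{\lambda_i(Q_{x^{1/2}}s)}{\mu}\Bigr)=\frac{\langle x,s\rangle}\mu-r-\log\frac{\det(x)\det(s)}{\mu^r}.$$

Throughout this section, $0<\theta\le1/20$ and $(x,s)\in\mathcal N(\mu)$. The residuals of $(x,y,s)$ are $\nu$ times those of the starting point, where $0<\nu\le1$. With the NT scaling point $w$, put
$$v:=\frac{Q_{w^{-1/2}}x}{\sqrt\mu}=\frac{Q_{w^{1/2}}s}{\sqrt\mu},\qquad d_x:=\frac{Q_{w^{-1/2}}\Delta x}{\sqrt\mu},\qquad d_s:=\frac{Q_{w^{1/2}}\Delta s}{\sqrt\mu}.$$
Then $v\succeq e/2$. For $a\in\mathcal J$, consider the system
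$$\begin{aligned}A\Delta x&=2\theta(b-Ax),\\ A^*\Delta y+\Delta s&=2\theta(c-A^*y-s),\\ d_x+d_s&=\sqrt{a^2+4e}-2v,\end{aligned}\tag{3}$$
and define
$$T(a):=d_x-d_s,\qquad E(a):=\tfrac12\bigl(T(a)-a\bigr).$$
System (3) is (1) with $H=Q_w$, which does not depend on $a$. Each evaluation of $T$ therefore costs one solve. We compute
$$a_0:=0,\qquad a_{l+1}:=\frac{l+1}{l+2}\,T(a_l),\tag{4}$$
and stop at the first $l$ with $\|E(a_l)\|_F\le1/16$. The solution of (3) for this $a_l$ is the search direction.

### 4.1 Technical Lemmas

**Lemma 4.1** *For $t>0$ we have $(\sqrt t-1)^2\le\psi(t)$, $t\le2\psi(t)+2$ and*
$$\psi\bigl(t/(1-\theta)\bigr)\le\tfrac65\psi(t)+10\theta^2.$$

*Proof* The first inequality follows from $\log t\le2(\sqrt t-1)$. It gives $t-1\le\psi(t)+2\sqrt{\psi(t)}$, which implies the second. Let $\sigma=\theta/(1-\theta)\le1/19$. Then
$$\psi((1+\sigma)t)=\psi(t)+\sigma(t-1)+\psi(1+\sigma)\le\bigl(1+\sigma+\tfrac18\bigr)\psi(t)+8\sigma^2+\tfrac12\sigma^2,$$
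which gives the third. □

**Lemma 4.2** *Iteration (4) stops. If it stops at $a$, then it has used at most $1+16\|a\|_F$ solves.*

*Proof* For two solutions of (3), the difference of the $d_x$ is orthogonal to the difference of the $d_s$. With Lemma 2.1, this gives
$$\|T(a)-T(a')\|_F=\bigl\|\sqrt{a^2+4e}-\sqrt{a'^2+4e}\bigr\|_F\le\|a-a'\|_F,$$
or equivalently
$$\|E(a)-E(a')\|_F^2+\langle E(a)-E(a'),a-a'\rangle\le0.\tag{5}$$

Write $E_l=E(a_l)$ and $V_l=l(l+1)\|E_l\|_F^2-(l+1)\langle E_l,a_l\rangle$. By (4),
$$a_{l+1}-a_l=2E_l-\frac{a_{l+1}}{l+1}=\frac{2(l+1)E_l-a_l}{l+2}.$$
Apply (5) to $a_{l+1}$ and $a_l$, pairing $E_{l+1}$ with the first expression and $E_l$ with the second. The left-hand side becomes $(V_{l+1}-V_l)/((l+1)(l+2))$. Since $V_0=0$, we obtain
$$l\|E_l\|_F^2\le\langle E_l,a_l\rangle.\tag{6}$$

Let $\nu'=(1-2\theta)\nu$. The perturbed pair of problems whose residuals are $\nu'$ times the initial ones has the strictly feasible point $(1-\nu')(x^*,y^*,s^*)+\nu'(x^0,y^0,s^0)$. Hence it has a $\mu$-center [3]. In scaled variables this center has the form $(\xi,\xi^{-1})$, and $a^*=\xi-\xi^{-1}$ is a fixed point of $T$. Now (5) and (6) give $(l+1)\|E_l\|_F^2\le\langle E_l,a^*\rangle$. Thus $E_l\to0$, and the iteration stops.

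Finally, (4) and (6) give $\langle E_l,a_{l+1}\rangle\ge(l+1)\|E_l\|_F^2$. If the iteration stops at an index $l\ge1$, then $\|a_l\|_F\ge l\|E_{l-1}\|_F>l/16$. It has used $l+1$ solves. □

### 4.2 The Effect of One Step

We always take the step size $1/2$. Let
$$x^+=x+\tfrac12\Delta x,\qquad s^+=s+\tfrac12\Delta s,\qquad D:=-\langle d_x,d_s\rangle.$$
If the current point is feasible, then $D=0$.

**Lemma 4.3** *Let (4) stop at $a$, and write $\Psi=\Psi(x,s,\mu)$. Then $(x^+,s^+)\in\mathcal N(\mu)\subset\mathcal N((1-\theta)\mu)$, and*
$$\|a\|_F\le4(D+\Psi+1),\tag{7}$$
$$\Psi(x^+,s^+,(1-\theta)\mu)\le\tfrac45\Psi+\tfrac12(D+1)+10\theta^2r.\tag{8}$$

*Proof* By Proposition 2.1, we may work in scaled variables, so that $x=s=v$ and $\mu=1$. Put $E=E(a)$, $z=\sqrt{a^2+4e}$ and $\xi=(z+a)/2$. Then $\xi^{-1}=(z-a)/2$ and
$$v+d_x=\xi+E,\qquad v+d_s=\xi^{-1}-E.$$
Consequently,
$$x^+=\tfrac12\bigl((v+E)+\xi\bigr),\qquad s^+=\tfrac12\bigl((v-E)+\xi^{-1}\bigr).\tag{9}$$
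Since $v\pm E\in\operatorname{int}\mathcal K$, we have $x^+\succeq\xi/2$ and $s^+\succeq\xi^{-1}/2\succeq(x^+)^{-1}/4$. This proves the first claim.

Using $\|z\|_F^2=\|a\|_F^2+4r$, we find
$$D=\tfrac14\bigl(\|a+2E\|_F^2-\|z-2v\|_F^2\bigr)=\langle a,E\rangle+\|E\|_F^2+\langle z-2e,v\rangle-\|v-e\|_F^2.$$
Here $z-2e\succeq0$ and $a^2=(z-2e)^2+4(z-2e)$, so $\|a\|_F\le\operatorname{tr}(z-2e)+2$. Also $\|v-e\|_F^2\le\Psi$ by Lemma 4.1. Therefore
$$D\ge-\tfrac1{16}\|a\|_F+\tfrac12(\|a\|_F-2)-\Psi,$$
which implies (7).

To prove (8), first expand
$$\langle x^+,s^+\rangle=\tfrac12\|v\|_F^2+\tfrac12\langle\xi+E,\xi^{-1}-E\rangle+\tfrac14D\le\tfrac12(\|v\|_F^2+r)+\tfrac1{32}\|a\|_F+\tfrac14D.$$
The element $\hat E=Q_{v^{-1/2}}E$ satisfies $\|\hat E\|_F\le1/8$. By (9) and concavity,
$$\log\det x^++\log\det s^+\ge\log\det v+\tfrac12\log\det(e-\hat E^2)\ge\log\det v-\tfrac1{64}.$$
Together with (7), these estimates give
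$$\Psi(x^+,s^+,1)\le\tfrac12\Psi+\tfrac14D+\tfrac1{32}\|a\|_F+\tfrac1{64}\le\tfrac14\Psi+\tfrac38(D+\Psi+1).$$
Since $D+\Psi+1\ge0$, Lemma 4.1 bounds the left-hand side of (8) by $\frac3{10}\Psi+\frac12(D+\Psi+1)+10\theta^2r$. □

## 5 Algorithm and Its Convergence

**Algorithm 1** Let $0<\varepsilon\le1/2$ and $1\le q\le r$, and let $(x^0,y^0,s^0)$ be as in Sect. 3. Set $\theta:=\frac1{20}\sqrt{q/r}$ and $j:=0$.

Step 1 If $(1-\theta)^j\le\varepsilon$ and $\langle x^j,s^j\rangle\le\varepsilon\langle x^0,s^0\rangle$, then stop.

Step 2 Compute the NT scaling point $w$ of $(x^j,s^j)$, and factorize with $H=Q_w$.

Step 3 With $\mu=\mu_j$, run (4) to obtain $(\Delta x,\Delta y,\Delta s)$.

Step 4 Set $(x^{j+1},y^{j+1},s^{j+1}):=(x^j,y^j,s^j)+\frac12(\Delta x,\Delta y,\Delta s)$ and $\mu_{j+1}:=(1-\theta)\mu_j$. Increase $j$ by one and go to Step 1.

By induction, $(x^j,s^j)\in\mathcal N(\mu_j)$, and the residuals are $(1-\theta)^j$ times the initial ones. Let $\Psi_j$ and $D_j$ be the values of $\Psi$ and $D$ at iteration $j$. A single $D_j$ may be large, but their sum telescopes.

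**Lemma 5.1** *After $J$ iterations, $\sum_{j<J}D_j\le4\theta\bigl(2\Psi_J+(\omega+1)r\bigr)$.*

*Proof* By (3), $\Delta x+2\theta(x-x^*)\in\ker A$ and $\Delta s+2\theta(s-s^*)\in\operatorname{range}A^*$. These two vectors are orthogonal, and expanding their inner product gives
$$\langle x^+-x^*,s^+-s^*\rangle=(1-\theta)\Bigl(\langle x-x^*,s-s^*\rangle-\frac{\langle\Delta x,\Delta s\rangle}{4\theta}\Bigr).$$
Hence $P_j:=\langle x^j-x^*,s^j-s^*\rangle/\mu_j$ satisfies $D_j=4\theta(P_{j+1}-P_j)$. By (2), $P_0\ge(1-\omega)r$. By Lemma 4.1, $P_J\le\langle x^J,s^J\rangle/\mu_J\le2\Psi_J+2r$. □

**Theorem 5.1** *Assume (2). Algorithm 1 reduces the complementarity gap and both residuals by the factor $\varepsilon$ using*
$$F=\mathcal O\bigl(\sqrt{r/q}\,\log\varepsilon^{-1}\bigr)\ \text{factorizations and}\quad B=\mathcal O\bigl(\sqrt{qr}\,\log\varepsilon^{-1}\bigr)\ \text{solves}.$$
*The implied constants depend only on $\omega$.*

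*Proof* Let $S_J=\sum_{j\le J}\Psi_j$, and note that $\Psi_0=0$. Summing (8) and using Lemma 5.1 gives
$$S_J\le\tfrac45(S_J-\Psi_J)+4\theta\Psi_J+2\theta(\omega+1)r+J\bigl(\tfrac12+10\theta^2r\bigr).$$
Since $4\theta\le4/5$, it follows that
$$S_J\le\tfrac12(\omega+1)\sqrt{qr}+3qJ.\tag{10}$$
By Lemma 4.1 and $q/r\le20\theta$,
$$\frac{\langle x^J,s^J\rangle}{\langle x^0,s^0\rangle}\le(1-\theta)^J\Bigl(2+\frac{2S_J}r\Bigr)\le\exp(-\theta J)\,(\omega+3+120\,\theta J).$$
So the algorithm stops after $J=\mathcal O(\theta^{-1}\log\varepsilon^{-1})$ iterations, each with one factorization.

By Lemma 4.2 and (7), the number of solves is at most
$$\sum_{j<J}\bigl(1+64(D_j+\Psi_j+1)\bigr).$$
By Lemma 5.1 and (10), this is $\mathcal O(qJ+(\omega+1)\sqrt{qr})$. □

## 6 Lower Bound for Semidefinite Programming

Now let $\mathcal J=\mathbb S^r$, the space of real symmetric matrices of order $r$, so that $n=r(r+1)/2$. The local notation of Sects. 4 and 5 is no longer in force.

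An instance is *normalized* if $AA^*=I$, $b=Ae$ and $c=e$. Then $(e,0,e)$ is strictly feasible, lies on the central path, and has gap $r$. An *$\varepsilon$-solution* is a point $(x,y,s)$ with $x,s\in\mathcal K$ and
$$\langle x,s\rangle\le\varepsilon r,\qquad\|Ax-b\|\le\varepsilon,\qquad\|A^*y+s-c\|_F\le\varepsilon.$$

**Theorem 6.1** *There are absolute constants $\gamma>0$ and $r_0$ with the following property. Let $r\ge r_0$, $r\le m\le n-r$, $0<\varepsilon\le1/100$, $\ell=\log\varepsilon^{-1}$ and $F,B,M\ge1$. Suppose that a Newton-oracle method finds an $\varepsilon$-solution of every normalized instance with at most $F$ factorizations and $B$ solves, storing at most $M$ scalings at a time. Then*
$$B\ge\gamma\min\Bigl\{r,\ \frac{r\ell^2}{F+M\ell}\Bigr\}.$$

The proof answers queries without fixing $A$, while maintaining a certificate that the gap is still large. Each query requires perturbing the certificate by order $\sqrt r$ in its local norm. The key point is that $t$ queries with the *same* scaling can share a pair of rank-one perturbations whose traces have order $\sqrt{rt}$, rather than $t\sqrt r$.

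### 6.1 Technical Lemmas

The first lemma enlarges a rank-one matrix while respecting linear constraints.

**Lemma 6.1** *Let $V\subset\mathbb R^g$ be a subspace of dimension $k\ge4$, and let $Z\subset\mathbb S^g$ be a subspace with $\dim Z\le k/2-2$. For every $y\in V$ and $t>0$ there are $y'\in V$ and $Y\in\mathbb S^g$ such that*
$$\|y'\|^2=\|y\|^2+t,\qquad0\preceq Y\preceq\frac{2t}kI,\qquad\operatorname{tr}Y=t,\qquad y'y'^T-yy^T-Y\perp Z,$$
*and $\|y'y'^T-yy^T\|_F^2\ge\frac12(\|y'\|^4-\|y\|^4)$.*

*Proof* Let $Z'=Z+\operatorname{span}\{I,yy^T\}$, with orthogonal projector $P$. Fix an integer $N$, and put $\delta=t/N$, $y_0=y$ and $Y_0=0$. Given $y_i$, the subspace
$$V_i=\{\xi\in V:\ \xi^Tzy_i=0\text{ for all }z\in Z'\}$$
has dimension $k_i\ge k/2$. Let $\Pi_i$ be its orthogonal projector. For a member $\xi$ of an orthonormal basis of $V_i$, put
$$y_{i+1}=y_i+\sqrt\delta\,\xi,\qquad Y_{i+1}=Y_i+\delta\,\Pi_i/k_i.$$
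Since $I\in Z'$, we have $\|y_{i+1}\|^2=\|y_i\|^2+\delta$.

The error $P(y_iy_i^T-yy^T-Y_i)$ changes by $\delta P(\xi\xi^T-\Pi_i/k_i)$. This increment has norm at most $\delta$, and its average over the basis is zero. So we can choose $\xi$ such that the squared norm of the error grows by at most $\delta^2$. After $N$ steps, this squared norm is at most $t^2/N$.

Let $(y',Y)$ be a limit point of $(y_N,Y_N)$ as $N\to\infty$. It has the displayed properties, even with $Z'$ in place of $Z$. Orthogonality to $yy^T$ gives $(y^Ty')^2=\|y\|^4+y^TYy$. Therefore
$$\|y'y'^T-yy^T\|_F^2\ge\|y'\|^4-\|y\|^4-4t\|y\|^2/k.$$
The last claim follows because $\|y'\|^4-\|y\|^4\ge2t\|y\|^2$. □

The second lemma finds a subspace on which a given scaling and its inverse cannot both be small.

**Lemma 6.2** *There are absolute constants $\kappa>0$ and $g_0$ such that the following holds for $g\ge g_0$. For every self-adjoint positive definite operator $C$ on $\mathbb S^g$, there are $\sigma>0$, an orthogonal projector $\Pi$ on $\mathbb S^g$, and a subspace $V\subset\mathbb R^g$ of dimension $\lceil\kappa g\rceil$ such that*
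$$C\succeq\sigma\Pi,\qquad C^{-1}\succeq\sigma^{-1}(I-\Pi),\qquad\min\{\|\Pi z\|_F,\|(I-\Pi)z\|_F\}\ge\tfrac14\|z\|_F$$
*for all $z\in\mathbb S^g$ of rank at most two with range in $V$.*

*Proof* Let $N=\dim\mathbb S^g$. Let $\Pi$ project onto eigenvectors for the $\lceil N/2\rceil$ largest eigenvalues of $C$, and let $\sigma$ be the smallest of these eigenvalues. The two operator inequalities follow.

Fix $z$ of rank at most two with $\|z\|_F=1$. Its traceless part $z_0$ satisfies $\|z_0\|_F^2\ge1-2/g$. For a Haar-distributed $O\in SO(g)$, put $f(O)=\|\Pi(OzO^T)\|_F^2$. Conjugation acts irreducibly on the traceless symmetric matrices. Hence $Oz_0O^T$ has mean zero and scalar covariance on that space. With $\vartheta=\|\Pi(I_g)\|_F^2/g\in[0,1]$, this gives
$$\mathbb Ef=\|z_0\|_F^2\,\frac{\lceil N/2\rceil-\vartheta}{N-1}+\vartheta\,(1-\|z_0\|_F^2),$$
which lies in $[3/8,5/8]$ for large $g$.

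The function $f$ is $4$-Lipschitz in the Frobenius norm. Every $1$-Lipschitz function on $SO(g)$ deviates from its mean by $t$ or more with probability at most $2\exp(-c_0gt^2)$, where $c_0>0$ is absolute [29, Theorem 5.17]. Thus $f(O)\in[1/4,3/4]$, except with probability at most $2\exp(-c_1g)$.

Now fix a $k$-dimensional subspace $V_0$. The unit-norm symmetric matrices of rank at most two with range in $V_0$ are parametrized by two eigenvalues and two unit vectors. They therefore have a $1/4$-net of size at most $c_2^k$, with $c_2$ absolute. Take $k=\lceil\kappa g\rceil$ with $\kappa$ small. By a union bound, there is an $O$ for which both projections of every rotated net point have norm at least $1/2$. Then $V=OV_0$ has the required property. □

The third lemma constructs the answer to a query. For a scaling $H$, write
$$H_0=\tfrac12(H+H^*),\qquad[z,z']=\langle z,H_0^{-1}z'\rangle,\qquad|z|^2=[z,z].$$
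The symbol $\perp$ always refers to $\langle\cdot,\cdot\rangle$.

**Lemma 6.3** *Let $U\perp W$ be subspaces with $\dim U+\dim W+2<n$. Let $p_s\perp U$, $p_x\perp W$ and $h\in\mathcal J$, and put $\mathcal Z=U+HW+\operatorname{span}\{Hp_s,p_x,h\}$. Suppose that $\delta_s,\delta_x\in\mathcal J$ satisfy*
$$\delta_s\perp U,\ p_x,\qquad[H\delta_s,\mathcal Z]=0,\tag{11}$$
$$\delta_x\perp W,\ p_s,\ \delta_s,\qquad[\delta_x,\mathcal Z]=0,\qquad[\delta_x,H\delta_s]=0,\tag{12}$$
$$\langle\delta_s,H_0\delta_s\rangle\,\langle\delta_x,H_0^{-1}\delta_x\rangle\ge4\langle p_s,p_x\rangle^2.\tag{13}$$
*Then there are $u,w\in\mathcal J$ with*
$$u+Hw=h,\qquad u\perp w,\qquad u\perp W,\ p_s-\delta_s,\qquad w\perp U,\ p_x-\delta_x.$$

*Proof* We look for $w=\frac12H_0^{-1}(h+\xi)$ and $u=h-Hw$. For all $\pi,\chi\in\mathcal J$, direct calculation gives
$$4\langle u,w\rangle=|h|^2-|\xi|^2,\qquad2\langle u,\pi\rangle=[h,H\pi]-[\xi,H^*\pi],\qquad2\langle w,\chi\rangle=[h+\xi,\chi].$$
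It therefore suffices to find $\xi$ with $|\xi|=|h|$ and
$$[\xi,H^*\pi-\chi]=[h,H\pi+\chi]\tag{14}$$
for all $\alpha,\beta\in\mathbb R$, $\pi\in W+\alpha(p_s-\delta_s)$ and $\chi\in U+\beta(p_x-\delta_x)$.

For such $\pi$ and $\chi$, we have $\langle\pi,\chi\rangle=\alpha\beta\langle p_s,p_x\rangle$. We can also write $H\pi+\chi=z-\alpha H\delta_s-\beta\delta_x$ with $z\in\mathcal Z$. Since $H^*\pi-\chi=2H_0\pi-(H\pi+\chi)$,
$$|H^*\pi-\chi|^2=|H\pi+\chi|^2-4\langle\pi,\chi\rangle=|z|^2+\alpha^2|H\delta_s|^2+\beta^2|\delta_x|^2-4\alpha\beta\langle p_s,p_x\rangle.$$
The Cauchy–Schwarz inequality, applied to $\langle\delta_s,H_0\delta_s\rangle=[H_0\delta_s,H\delta_s]$, gives $|H\delta_s|^2\ge\langle\delta_s,H_0\delta_s\rangle$. So (13) implies $|H^*\pi-\chi|\ge|z|$.

The right-hand side of (14) equals $[h,z]$. It therefore defines a linear functional of norm at most $|h|$ on the subspace of all vectors $H^*\pi-\chi$. Represent this functional by a vector in that subspace. The subspace is proper, so we can add a $[\cdot,\cdot]$-orthogonal vector to obtain $|\xi|=|h|$. □

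### 6.2 Certificates for the Duality Gap

Let $U\perp W$ be subspaces. They will be the revealed parts of $\ker A$ and $\operatorname{range}A^*$. A *certificate* for $(U,W)$ is a pair $\hat x,\hat s\in\operatorname{int}\mathcal K$ with
$$p_s:=e-\hat s\perp U,\qquad p_x:=e-\hat x\perp W,\qquad\Gamma:=r-\operatorname{tr}\hat x-\operatorname{tr}\hat s>\langle\hat x,\hat s\rangle.$$
Its *potential* is
$$\Phi:=r\log\mu+\log\det\hat x+\log\det\hat s,\qquad\text{where }\mu:=(\Gamma-\langle\hat x,\hat s\rangle)/r.$$
By the arithmetic–geometric mean inequality,
$$\Phi\le r\log\bigl(\mu\langle\hat x,\hat s\rangle/r\bigr)\le2r\log\frac\Gamma{2r}.\tag{15}$$

**Lemma 6.4** *If $(U,W)$ has a certificate, then it has one of maximal potential. For this certificate, $0<\langle p_s,p_x\rangle\le6r\mu$, and at least $r/2$ eigenvalues of $\hat x\hat s/\mu$ are at least $1/10$.*

*Proof* The certificates form a bounded, relatively open subset of an affine space, and $\Phi\to-\infty$ at its boundary. So the maximum is attained. The first-order conditions are
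$$u^\circ:=\mu\hat s^{-1}-e-\hat x\in U,\qquad w^\circ:=\mu\hat x^{-1}-e-\hat s\in W.$$
Let $\lambda_i$ be the eigenvalues of $\hat x\hat s/\mu$. By orthogonality,
$$\langle p_x,p_s\rangle=\langle p_x+u^\circ,p_s+w^\circ\rangle=\langle\mu\hat s^{-1}-2\hat x,\mu\hat x^{-1}-2\hat s\rangle=\mu\sum_i(\lambda_i^{-1}-4+4\lambda_i).$$
On the other hand, $\langle p_x,p_s\rangle=\Gamma+\langle\hat x,\hat s\rangle=\mu\sum_i(1+2\lambda_i)$. Hence $\sum_i(\lambda_i^{-1}+2\lambda_i)=5r$, and both claims follow. □

**Lemma 6.5** *Let $(x,y,s)$ be an $\varepsilon$-solution of a normalized instance, where $\varepsilon\le1/100$. Suppose that $U\subset\ker A$, $W\subset\operatorname{range}A^*$ and $x-e,\ s-e\in U+W$. Then every certificate for $(U,W)$ has $\Gamma\le4\varepsilon r$.*

*Proof* Write $x-e=u+\xi$ and $s-e=\zeta+w$, with $u,\zeta\in U$ and $\xi,w\in W$. The residual bounds give $\|\xi\|_F,\|\zeta\|_F\le\varepsilon$. Since $p_s\perp u$,
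$$\operatorname{tr}u=\langle\hat s,x-e-\xi\rangle\ge-(1+\varepsilon)\operatorname{tr}\hat s.$$
Similarly, $\operatorname{tr}w\ge-(1+\varepsilon)\operatorname{tr}\hat x$. Thus
$$\Gamma':=\langle e+u,e+w\rangle=r+\operatorname{tr}u+\operatorname{tr}w\ge\Gamma-\varepsilon r.$$
Moreover,
$$\Gamma'=\langle x-\xi,s-\zeta\rangle\le\varepsilon r+\varepsilon(\operatorname{tr}x+\operatorname{tr}s)\le\varepsilon r+\varepsilon(\Gamma'+r+2\varepsilon\sqrt r).$$
Hence $\Gamma'\le3\varepsilon r$, which proves the lemma. □

### 6.3 The Resisting Oracle

Put $g=\lceil r/2\rceil$, $k=\lceil\kappa g\rceil$, $R=90\sqrt r$ and $\rho=k/(4R)$. Then $\rho\ge\kappa\sqrt r/720$. We take $r_0$ so large that $g\ge g_0$, $k\ge800$ and $\rho\ge2$.

When $AA^*=I$, matrix–vector products are solves with $H=I$. Indeed, the right-hand side $(0,z,0)$ gives $\Delta y=Az$, and $(y,0,0)$ gives $\Delta x=A^*y$. We therefore treat $I$ as an additional scaling that is always stored, and call every solve a *query*. We describe how to answer $B'$ queries, provided that
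$$6B'+7\le k/2-2.\tag{16}$$

*The state.* The oracle keeps subspaces $U\perp W$, a linear isometry $\iota:W\to\mathbb R^m$, and a certificate for $(U,W)$. An operator $A$ is *consistent* if
$$AA^*=I,\qquad AU=0,\qquad A^*\iota(w)=w\quad\text{for }w\in W.$$
A query will increase $\dim U$ by at most one and $\dim W$ by at most two. By (16) and $r\le m\le n-r$, we always have $\dim W\le m\le n-\dim U$. Hence $\iota$ can always be extended, and a consistent $A$ always exists.

Initially $U=W=\{0\}$. The certificate $\hat x=\hat s=\frac27e$ then has
$$\Phi=r\log(68/2401)\ge-r\log36.\tag{17}$$

*Phases.* The queries are grouped into consecutive phases. Within a phase, let $B_H$ be the number of queries answered so far with the scaling $H$. The phase is *completed*, and a new one begins, when answering the next query would violate
$$\sum_H\sqrt{B_H}\le\rho.\tag{18}$$

At the start of a phase, the oracle switches to a certificate $(\hat x_0,\hat s_0)$ of maximal potential, with its value $\mu$. It chooses a nonsingular matrix $G$ such that
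$$\hat x_0=\mu\,G\Lambda G^T,\qquad\hat s_0=G^{-T}G^{-1},$$
where $\Lambda$ is diagonal with nonincreasing entries. By Lemma 6.4, the first $g$ entries are at least $1/10$. We identify $\mathbb S^g$ with the upper left block of $\mathbb S^r$, and put
$$J_xz=GzG^T,\qquad J_sz=G^{-T}zG^{-1}.$$
Then $\langle J_xz,J_sz'\rangle=\langle z,z'\rangle$.

When a scaling $H$ first occurs in the phase, define $C$ on $\mathbb S^g$ by $\langle z,Cz'\rangle=\langle J_sz,H_0J_sz'\rangle$. For $z\in\mathbb S^g$,
$$\langle J_xz,H_0^{-1}J_xz\rangle\ge\max_{z'\in\mathbb S^g}\bigl(2\langle z,z'\rangle-\langle z',Cz'\rangle\bigr)=\langle z,C^{-1}z\rangle.\tag{19}$$
Lemma 6.2 supplies $\sigma_H$, $\Pi_H$ and $V_H$. The oracle creates two vectors $y_H^s=y_H^x=0$ in $V_H$. It will maintain $\|y^s_H\|^2=\|y^x_H\|^2=R\sqrt{B_H}$.

*Answering a query* $(H,r_p,r_d,r_c)$.

Step 1 If $r_p\notin\iota(W)$, add to $W$ a unit vector orthogonal to $U$, $W$ and $p_x$, and extend $\iota$ so that $r_p\in\iota(W)$. In either case, put $h=r_c-\iota^{-1}(r_p)-Hr_d$.

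Step 2 Apply Lemma 6.1 to $y=y_H^s$ in $V_H$. Choose $t$ so that $\|y'\|^4=\|y\|^4+R^2$. Choose $Z$ so that, for $d=y'y'^T-yy^T-Y$, the matrix $\delta_s:=J_sd$ satisfies (11) and $\delta_s\perp e$. Replace $y_H^s$ by $y'$.

Step 3 Do the same for $y^x_H$, obtaining $d'$ such that $\delta_x:=\frac\mu{10}J_xd'$ satisfies (12) and $\delta_x\perp e$.

Step 4 Take $u,w$ from Lemma 6.3. Add $u$ to $U$ and $w$ to $W$, extend $\iota$, and replace $(\hat x,\hat s)$ by $(\hat x+\delta_x,\hat s+\delta_s)$. Return
$$\Delta x=\iota^{-1}(r_p)+u,\qquad\Delta y=-\iota(w),\qquad\Delta s=r_d+w.$$

**Lemma 6.6** *Under (16), these steps are well defined, and each answer solves (1) for every consistent $A$. Throughout a phase, $(\hat x,\hat s)$ is a certificate whose potential is at least $\Phi(\hat x_0,\hat s_0)-2r\log2$.*

*Proof* We use induction over the queries. Steps 2 and 3 each impose at most
$$2(\dim U+\dim W)+7\le6B'+7$$
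homogeneous linear conditions. By (16), Lemma 6.1 applies.

We have $\delta_s\perp e,p_x$ and $\delta_x\perp e,p_s,\delta_s$. Therefore $\operatorname{tr}\hat x$, $\operatorname{tr}\hat s$ and $\langle\hat x,\hat s\rangle$ are constant during the phase. So are $\Gamma$, $\mu$ and $\langle p_s,p_x\rangle$, and the last of these lies in $(0,6r\mu]$.

Next we verify (13). Since $t\le R$, we have $\|Y\|_F^2\le2t^2/k\le R^2/400$. Lemmas 6.1 and 6.2 give
$$\|\Pi_Hd\|_F\ge\frac R{4\sqrt2}-\frac R{20}\ge\frac R8.$$
Likewise $\|(I-\Pi_H)d'\|_F\ge R/8$. By (19), the left-hand side of (13) is at least
$$\sigma_H\Bigl(\frac R8\Bigr)^2\cdot\frac{\mu^2}{100\,\sigma_H}\Bigl(\frac R8\Bigr)^2=\Bigl(\frac{8100\,r\mu}{640}\Bigr)^2\ge(12r\mu)^2\ge4\langle p_s,p_x\rangle^2.$$
So Lemma 6.3 applies. It preserves the relations $U\perp W$, $p_s\perp U$ and $p_x\perp W$. Substitution shows that the answer solves (1). Later queries only shrink the set of consistent operators.

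It remains to check positivity. The rank-one terms telescope, so
$$\hat s=\hat s_0+J_s\Bigl(\sum_Hy_H^s(y_H^s)^T-\bar Y\Bigr),$$
where $\bar Y$ is the sum of the matrices $Y$ from Step 2. By (18),
$$0\preceq\bar Y\preceq\frac{2R}k\sum_H\sqrt{B_H}\;I_g\preceq\tfrac12I_g.$$
Hence $\hat s\succeq\hat s_0/2$. The same argument, with the bound on the first $g$ entries of $\Lambda$, gives $\hat x\succeq\hat x_0/2$. Since $\mu$ is unchanged, the claims follow. □

### 6.4 The Complexity Bound

*Proof of Theorem 6.1* Let $B'=B+3$. For suitable $\gamma$ and $r_0$, either $B\ge\gamma r$ or (16) holds. We assume the latter.

The oracle first answers a query for $Ae$, which defines $b$. We then run the method against the oracle. Its answers always agree with some normalized instance, so the method stops within its budgets and returns a point $(x,y,s)$. We append two queries with $H=I$, $r_p=0$ and $r_d=0$, one with $r_c=x-e$ and one with $r_c=s-e$. They put $x-e$ and $s-e$ in $U+W$.

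Fix an operator $A$ that is consistent with the final state. The method is deterministic, so it returns the same point on this instance. That point is therefore an $\varepsilon$-solution, and Lemma 6.5 gives $\Gamma\le4\varepsilon r$.

Suppose that $N$ phases have been started. By (15), (17) and Lemma 6.6, we have $\Gamma\ge2^{-N}r/3$. Thus
$$N-1\ge\log_2\frac1{24\varepsilon}\ge\frac25\,\ell.$$
In particular, the first $N_0:=\lceil2\ell/5\rceil\le\ell$ phases were completed.

Let phase $i$ contain $B_i$ queries with $F_i$ distinct scalings. One query increases the sum in (18) by at most one. So in a completed phase,
$$\sqrt{F_iB_i}\ge\sum_H\sqrt{B_H}>\rho-1\ge\rho/2.$$
A scaling used in a phase is the identity, was stored when the phase began, or was factorized during the phase. Hence
$$\sum_{i\le N_0}F_i\le F+(M+1)N_0\le2(F+M\ell).$$
By the Cauchy–Schwarz inequality,
$$\Bigl(\frac{\rho\ell}5\Bigr)^2\le\Bigl(\sum_{i\le N_0}\sqrt{F_iB_i}\Bigr)^2\le2(F+M\ell)B'\le8(F+M\ell)B.$$
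Since $\rho\ge\kappa\sqrt r/720$, the theorem follows. □

**Corollary 6.1** *In the setting of Theorem 6.1, let $M$ be bounded by a constant, and let $1\le q\le r/\ell^2$.*

(i) *If $B\le qF$, then $F=\Omega(\sqrt{r/q}\,\ell)$.*

(ii) *In all cases, $qF+B=\Omega(\sqrt{qr}\,\ell)$.*

*Algorithm 1, started at $(e,0,e)$, has $F=\mathcal O(\sqrt{r/q}\,\ell)$ and $qF+B=\mathcal O(\sqrt{qr}\,\ell)$.*

*Proof* Considering the cases $F\ge\ell$ and $F<\ell$ in Theorem 6.1, we find that $B=\Omega(r)$ or $FB=\Omega(r\ell^2)$. In the first case, both claims follow from $r\ge\sqrt{qr}\,\ell$. In the second, (i) follows from $qF^2\ge FB$, and (ii) follows from $qF+B\ge2\sqrt{qFB}$. The last statement is Theorem 5.1 with $\omega=1$. □

*Remark 6.1* Part (ii) identifies the optimal total cost, in this model and range, when one factorization costs as much as $q$ solves. For fixed $\varepsilon\le1/100$, no restriction on storage is needed: taking $M=F$ in Theorem 6.1 gives $FB=\Omega(r)$.

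## 7 Conclusion

We have given a wide neighborhood IIPM that trades factorizations for solves along the curve $FB=\mathcal O(r\log^2\varepsilon^{-1})$ on every symmetric cone, under assumption (2). For semidefinite programming, this curve is optimal among deterministic Newton-oracle methods with bounded storage, in the range of Corollary 6.1. Within that model and range, no change of neighborhood, scaling or search direction improves it by more than a constant factor.

The lower bound never exceeds order $r$ solves. We have not proved it for randomized methods, or for the nonnegative orthant and second-order cones, where the optimal trade-off may be different.
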